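# ON NEWTON'S METHOD AT BOUNDARY ROOTS OF SYSTEMS WITH FRACTIONAL POWERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The system $Ax+Bx^{1+p}=b$, $0<p<1$, has a Hölder continuous derivative, and the known error estimates give the order $1+p$ for Newton's method. We ask for the true order at a regular root on the boundary of the nonnegative orthant. If a certain matrix is nonsingular, every Newton sequence which converges to the root within the orthant has order exactly $1+p$ or at least 2. In an example of Petcu, such sequences lie on a single curve near the root and converge quadratically. Without the nonsingularity condition, for rational $p$, integer coefficients and arbitrarily many equations, the possible R-orders are exactly the $\lambda\in[1+p,\infty]$ whose upper rational cut is a $\Sigma^1_1$ set. They include all computable numbers in this range and numbers which are not even arithmetical.

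**Key words:** Newton method, Hölder continuous derivative, boundary root, R-order, error estimate, undecidability.

## 1. Introduction

Let $0<p<1$ and $q=1+p$. We consider the systems

$$F(x)=Ax+B\varphi(x)-b=0,\qquad \varphi(t)=\max(t,0)^q, \tag{1}$$

where $A,B$ are $n\times n$ matrices and $\varphi$ acts on each coordinate, and the Newton sequences

$$x^{k+1}=x^k-F'(x^k)^{-1}F(x^k),\qquad k=0,1,\ldots. \tag{2}$$

The natural domain of the power $x^q$ is the orthant $x\ge0$, and (1) continues it by zero. A Newton sequence is *feasible* if it stays in the orthant, so that the continuation is never used. A root $x^*$ is *regular* if $F'(x^*)$ is nonsingular.

The derivative $F'$ is Hölder continuous with exponent $p$. For such derivatives, Petcu (1993) states theorems of Kantorovich and Mysovskii type. They assume that a ball around $x^0$ lies in the domain, and they lead to estimates of the form

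$$\|x^k-x^*\|\le C\vartheta^{(1+p)^k},\qquad \vartheta<1. \tag{3}$$

Her motivation is the system

$$x_1+\sqrt{x_2^3}=4,\qquad \sqrt{x_1^3}+x_2=8. \tag{4}$$

Inside the orthant $F$ is analytic, and the convergence to a regular root is quadratic. The exponent in (3) can therefore matter only at a boundary root, such as the root $(4,0)$ of (4). But near this point the ball hypothesis fails, and the iteration may break down.

**Counter example.** For $0<t<4/81$, the Newton sequence of (4) starting at $(4,t)$ is not feasible.

*Proof.* The second coordinate of $x^1$ is $-3t^{3/2}/(2-9\sqrt t)<0$.

So we ask which Newton sequences do converge to a boundary root, and what the true exponent in (3) is.

From now on $|\cdot|$ is the maximum norm, logarithms have base 2, and $-\log0=\infty$. The *order* of a sequence $x^k\to x^*$ is

$$\liminf_{k\to\infty}\big(-\log|x^k-x^*|\big)^{1/k}. \tag{5}$$

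Let $O(F,x^*)$ be the infimum of (5) over all Newton sequences converging to $x^*$, and $O_+(F,x^*)$ the infimum over the feasible ones. These are the R-orders of Ortega and Rheinboldt (1970, Section 9.2) for the method on $R^n$ and on the orthant.

The Hölder theory is mainly concerned with convergence conditions and radii (Keller, 1970; Cianciaruso and De Pascale, 2003; Ferreira, 2011). For the order it gives the lower bound $1+p$. Jiao and Gao (2025) exhibit unusual rates of Newton's method, close to the linear one, for other nonanalytic equations.

The closest result on exact orders known to us is due to Favre and Jonsson (2007): the attraction rate of a dominant superattracting holomorphic germ in two variables is a quadratic integer. In contrast, Bell, Diller and Jonsson (2020) found a rational map with transcendental degree growth. Hochman and Meyerovitch (2010) characterized another dynamical invariant, the entropy of multidimensional shifts of finite type, by a computability condition. We found no published study of the exact order for (1).

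Theorem 1 answers the question at nondegenerate boundary roots, and it covers (4). Theorem 2 describes all orders which occur when no nondegeneracy is assumed.

## 2. Main results

Let $x^*\ge0$ be a regular root for which $Z=\{i:x_i^*=0\}$ is nonempty, and let $P$ be the set of the other indices. We split the error $h=x-x^*$ into $y=h_Z$ and $e=h_P$, and the matrix $M=F'(x^*)^{-1}B$ into the corresponding blocks.

**Theorem 1.** *Let $A,B,b$ be real and let $M_{ZZ}$ be nonsingular. There are $L,C,\delta>0$ such that every feasible Newton sequence with $|h^0|\le\delta$ converges to $x^*$ and is of one of two kinds:*

- *slow: $0<C^{-1}|h^k|^{q}\le|h^{k+1}|\le C|h^k|^{q}$ for all large $k$;*
- *fast: $|y^k|^q\le L|e^k|^2$ and $|h^{k+1}|\le C|h^k|^2$ for all $k$.*

*Moreover, the following statements hold.*

*(a) If $v\ge0$ and $M_{ZZ}v\ge0$ imply $v=0$, there are no slow sequences.*

*(b) If $P\neq\emptyset$ and all entries of $S=-M_{ZZ}^{-1}M_{ZP}$ are positive, a point with $|h^0|\le\delta$ starts a fast feasible sequence if and only if $y^0=\Gamma(e^0)$. Here $\Gamma$ is a Lipschitz function and, coordinatewise,*

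$$\Gamma(e)^q=\frac q2\,S\big((x_j^*)^{p-1}e_j^2\big)_{j\in P}+o(|e|^2). \tag{6}$$

Thus no feasible sequence has an order strictly between $1+p$ and 2. For singular $M_{ZZ}$ the situation is very different.

DEFINITION. A number $\lambda\in(1,\infty]$ is *admissible* if there is an algorithmically decidable property $\Pi(r,\nu)$, of a rational $r$ and a finite sequence $\nu$ of natural numbers, such that $r>\lambda$ holds exactly when all initial segments $\nu$ of some infinite sequence satisfy $\Pi(r,\nu)$.

In the language of logic, the set of rationals $r>\lambda$ is $\Sigma^1_1$. The limit of any convergent computable sequence of rationals is admissible if it exceeds 1, and so is every number greater than 1 with an arithmetical cut. The number $2+\sum_{j\in\mathcal O}4^{-j}$, where $\mathcal O$ is a complete $\Pi^1_1$ set, is admissible but not arithmetical.

**Theorem 2.** *Let $p\in(0,1)$ be rational. The following conditions on $\lambda$ are equivalent:*

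*(i) $\lambda\ge1+p$ and $\lambda$ is admissible;*

*(ii) $\lambda=O(F,x^*)$ for a regular root of a system (1), of some size $n$, with integer $A,B,b$;*

*(iii) $\lambda=O_+(F,x^*)$ for a regular root $x^*\ge0$ of such a system.*

*In (ii) and (iii) one may take $b=x^*=0$. For finite $\lambda$, the matrices can be computed from an algorithm for $\Pi$ and an upper bound for $\lambda$.*

For instance, $\pi$ is the exact R-order for an integer system whose only nonlinear terms are $\sqrt{x_i^3}$, as in (4).

**Corollary.** *Fix a rational $p\in(0,1)$ and an integer $\lambda_0\ge2$. For integer systems (1) with regular root $0$, distinguishing $O(F,0)=1+p$ from $O(F,0)=\lambda_0$ is $\Sigma^1_1$-hard, hence undecidable. The same holds for $O_+$.*

**Note.** The size $n$ in our construction is large and depends on $\lambda$. The R-order describes the worst starting points, and Theorem 2 makes no claim about typical ones.

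We return to Petcu's system.

**Example.** Near the root $x^*=(4,0)$ of (4), a Newton sequence is feasible if and only if it starts on one Lipschitz curve

$$x_2=\big(\tfrac14+o(1)\big)\,|x_1-4|^{4/3}.$$

On this curve $x_1^{k+1}-4=(\tfrac1{16}+o(1))(x_1^k-4)^2$. The exact orders are

$$O_+(F,x^*)=2,\qquad O(F,x^*)=\sqrt3 .$$

Neither equals the exponent $3/2$ of (3).

## 3. Proofs

We write $x^+$ for the Newton iterate of $x$. The letters $c,C$ denote positive constants which may change from line to line, and $\asymp$ means equality up to such factors. Four classical results will be used.

**Newton attraction theorem** (Ortega and Rheinboldt, 1970). *Near a regular root of (1), $|x^+-x^*|\le C|x-x^*|^q$.*

**Kleene's theorems** (Rogers, 1967, Chapter 16). *Suppose that a set of rationals is defined by an existential quantifier over integer sequences, followed by quantifiers over integers and a decidable condition. Then it can be described by a property $\Pi$ as above. The problem whether a decidable tree of finite sequences of natural numbers has an infinite branch is $\Sigma_1^1$-complete.*

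**Minsky's theorem** (1967). *Programs which increase, decrease and test for zero finitely many nonnegative counters compute all computable functions.*

**Tarski's theorem** (1951). *The first order theory of the real field is decidable.*

### Proof of Theorem 1

Put

$$g_i=\varphi'(x_i)h_i-\varphi(x_i)+\varphi(x_i^*),\qquad D=\operatorname{diag}\big(\varphi'(x_i)-\varphi'(x_i^*)\big).$$

The Newton step is equivalent to

$$h^+=M(g-Dh^+). \tag{7}$$

For $y\ge0$ we have $g_Z=py^q$ and $D_Z=\operatorname{diag}(qy^p)$. The parts $g_P$ and $D_P$ are smooth functions of $e$, with $D_P=O(|e|)$ and $g_j=\frac{pq}2(x_j^*)^{p-1}e_j^2+O(|e_j|^3)$. Hence, for small $h$,

$$|h^+|\le C(|y|^q+|e|^2),\qquad y^+=pM_{ZZ}y^q+O(|e|^2+|h|^p|y|^q). \tag{8}$$

Take $L$ large and then $\delta$ small. If $|y|^q>L|e|^2$, then (8) gives $|y^+|\asymp|h^+|\asymp|y|^q>0$. Since $q<2$, it follows that $|y^+|^q>L|e^+|^2$. A sequence which satisfies this inequality once is therefore slow. If it never does, (8) shows that it is fast.

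For a slow sequence, $|e^k|^2=o(|y^k|^q)$. By (8) and $y^{k+1}\ge0$, any limit point $v$ of $(y^k)^q/|y^k|^q$ satisfies $v\ge0$, $|v|=1$ and $M_{ZZ}v\ge0$. This proves (a).

For (b) we use Hadamard's graph transform. Put $\psi=g_P-D_Pe^+$ and $\tau_i=py_i^q-qy_i^py_i^+$ for $i\in Z$. Then (7) is equivalent to

$$\tau=S\psi+M_{ZZ}^{-1}y^+,\qquad e^+=(M_{PP}+M_{PZ}S)\psi+M_{PZ}M_{ZZ}^{-1}y^+. \tag{9}$$

We regard $e$ and $y^+$ as given. The second equation defines a smooth function $e^+=\Theta(e,y^+)$, affine in $y^+$, with $|\Theta|\le C(|e|^2+|y^+|)$. The first then defines $\tau(e,y^+)$. Consider the region

$$0<|e|\le\delta,\qquad y^+\ge0,\qquad |y^+|\le\varepsilon|e|^2. \tag{10}$$

There the derivatives of $\Theta$ and $\tau$ are $O(|e|)$ with respect to $e$ and $O(1)$ with respect to $y^+$. Also $\tau=Sg_P+O(|e|^3+|y^+|)$. Since $S$ is positive, all $\tau_i\asymp|e|^2$ if $\varepsilon$ and $\delta$ are small.

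The function $y_i^p(py_i-qy_i^+)$ is nonpositive for $0\le y_i\le qy_i^+/p$, and then it increases strictly to infinity. Thus $\tau$ determines a unique $y=\Phi(e,y^+)\ge0$. From $py_i^q\ge\tau_i$ we get $y_i^+/y_i\to0$ as $e\to0$, and so $py_i^q=(1+o(1))\tau_i$. Differentiation gives

$$pq\,y_i^{p-1}(y_i-y_i^+)\,dy_i=d\tau_i+qy_i^p\,dy_i^+ .$$

Consequently, in the region (10),

$$\Phi=O(|e|^{2/q}),\qquad \partial_{y^+}\Phi=O(|e|^{-2p/q}),\qquad \partial_e\Phi=O(|e|^{1-2p/q}). \tag{11}$$

Note that $1-2p/q=2/q-1>0$.

Let $\mathcal G$ be the set of functions $\Gamma\ge0$ on the ball $|e|\le\delta$ with $\Gamma(0)=0$ and Lipschitz constant at most $\varepsilon'$. It is complete for the distance $\sup|\Gamma_1(e)-\Gamma_2(e)|/|e|$. We fix a small $\varepsilon'$ and then decrease $\delta$ as needed.

For $\Gamma\in\mathcal G$, the equation $\bar e=\Theta(e,\Gamma(\bar e))$ has a unique solution by the contraction principle, and $|\bar e|\le C|e|^2$. The point $\bar y=\Gamma(\bar e)$ satisfies $|\bar y|\le\varepsilon|e|^2$. As a function of $e$, it has local Lipschitz constant $O(|e|)$. By (11), the function

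$$\Gamma^\sharp(e)=\Phi(e,\bar y),\qquad \Gamma^\sharp(0)=0,$$

belongs to $\mathcal G$. The Newton step maps the graph of $\Gamma^\sharp$ into the graph of $\Gamma$.

Now let $(e,y^+)$ satisfy (10), and let $e^+=\Theta(e,y^+)$. Then

$$|y^+-\bar y|\le|y^+-\Gamma(e^+)|+C\varepsilon'|y^+-\bar y|,$$

so $|y^+-\bar y|\le2|y^+-\Gamma(e^+)|$. Using (11) and $|e^+|\le C|e|^2$, we obtain

$$|y^+-\Gamma(e^+)|\le\rho|e^+|\ \Longrightarrow\ |\Phi(e,y^+)-\Gamma^\sharp(e)|\le C\rho|e|^{2/q}\le\tfrac12\rho|e|. \tag{12}$$

Taking $(y^+,e^+)$ on a second graph, we see that $\Gamma\mapsto\Gamma^\sharp$ is a contraction. Let $\Gamma$ be its fixed point. A sequence starting on its graph is feasible and converges quadratically, so it is fast. On the graph, $y^+=O(|e|^{4/q})=o(|e|^2)$, which gives (6).

Conversely, take a fast sequence. If $e^k=0$, then $y^k=0$. Otherwise $(e^k,y^{k+1})$ satisfies (10), since $|y^{k+1}|\le C|e^k|^{4/q}$. The smallest $\rho$ such that $|y^k-\Gamma(e^k)|\le\rho|e^k|$ for all $k$ is finite, and (12) gives $\rho\le\rho/2$. Hence $y^0=\Gamma(e^0)$. Theorem 1 is proved.

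### Proof of the Example

Here $e=x_1-4$, $y=x_2$ and

$$M=\begin{pmatrix}0&1\\1&-3\end{pmatrix},\qquad M_{ZZ}=-3,\qquad S=\tfrac13,\qquad g_P=\tfrac3{16}e^2+O(|e|^3).$$

Both (a) and (b) apply. Formulas (6) and (9) give $y^{3/2}\sim e^2/8$ and $e^+\sim e^2/16$. Thus $O_+=2$.

For $y$ of either sign, put $t=\max(y,0)$. The Newton equations are

$$e^++\tfrac32t^{1/2}y^+=\tfrac12t^{3/2},\qquad \tfrac32\sqrt{x_1}\,e^++y^+=g_P .$$

They imply $y^+\le Ce^2$ and $|h^+|\le C(e^2+t^{3/2})$. For $\mu=\max(|e|,t^{\sqrt3/2})$ we get $\mu^+\le C\mu^{\sqrt3}$ and $|h^+|\le C\mu^{\sqrt3}$. So $O\ge\sqrt3$.

If $e=0$ and $y>0$, then $e^+\sim y^{3/2}/2$ and $y^+<0$. The next step gives $e^{++}=0$ and $y^{++}\sim3y^3/64$. This sequence has order $\sqrt3$.

### Two lemmas for Theorem 2

Since $q$ is not an integer, no Taylor coefficient of $(1+t)^q$ vanishes. Combinations of $q$-th powers of linear forms can therefore imitate polynomials of any degree near one direction. In logarithmic coordinates, polynomials with positive coefficients become piecewise linear up to a bounded error; this is the dequantization described by Viro (2001). Lemma 1 uses these facts to make Newton's method follow a given piecewise linear map.

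DEFINITION. A function on $R^m$ is *tropical* if it is a difference of two minima of finitely many linear forms with integer coefficients. A map is tropical if its components are.

This class is closed under sums, differences, maxima, minima and composition.

**Lemma 1.** *Let $p$ be rational, let $T:R^m\to R^m$ be tropical, and let $\kappa$ be an integer such that*

$$T_1(z)\ge z_1,\qquad |T(z)|\le\kappa T_1(z)\qquad\text{whenever } z_1>0.$$

*There are an integer system (1) with regular root $0$ and constants $C_1,C_2,\bar s$ with the following properties. Put $\Omega=\{z:z_1\ge\bar s,\ |z|\le(\kappa+1)z_1\}$. Say that $\{z^k\}\subset\Omega$ accompanies a Newton sequence $\{y^k\}$ if, with $s_k=z_1^k$ and $v_k=-\log|y^k|$,*

$$z^{k+1}-T(z^k)\in[1,C_1]^m,\qquad s_k\le v_{k+1}\le qv_k+C_2s_k. \tag{13}$$

*(a) Every Newton sequence converging to $0$ reaches $0$ or has an accompanied tail.*

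*(b) Every $z^0\in\Omega$ starts a sequence which accompanies a Newton sequence converging to $0$, and each $z^k$ depends continuously on $z^0$.*

*There is also an integer system for which (a) and (b) hold for feasible Newton sequences. Both systems can be computed from $T$ and $\kappa$.*

*Proof. Step 1: polynomials.* Define the unimodular map $w=Wz$ by $w_1=z_1$ and $w_i=z_i+(\kappa+2)z_1$ for $i\ge2$. Put

$$\kappa'=2\kappa+3,\qquad \pi(w)_i=\min(w_i,\kappa'\min_j w_j).$$

For $z\in\Omega$ we have $\min_j w_j=z_1$ and $\pi(w)=w$.

Write the components of $WTW^{-1}$ as $t_i-t_0$, where $t_i(w)=\min_{a\in S_i}a\cdot w$ for $i=0,\ldots,m$. Adding one linear form to all $t_i$, we may assume that the finite sets $S_i$ consist of nonnegative integer vectors. Let $d=\kappa'\max(a_1+\dots+a_m)$ over these vectors, and fix an integer $\mu\ge(d+2)/p$. With $\sigma=\theta_1+\dots+\theta_m$, define

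$$Q_i(\theta)=2^{c_i}\sigma^\mu\sum_{a\in S_i}\prod_j(\theta_j+\sigma^{\kappa'})^{a_j},\qquad i=0,\ldots,m.$$

Let $\theta\ge0$, $0<|\theta|<1$, and put $z=W^{-1}\pi(-\log\theta)$. Then $z_1\ge-\log|\theta|>0$. A sum of finitely many nonnegative terms is comparable with its largest term, so

$$-\log(Q_i/Q_0)=(WT(z))_i+c_0-c_i+O(1),$$

where the remainder does not depend on the $c_i$. Choose integers $c_i\ge0$ such that $(c_0-c_i)_{i\ge1}$ is a large multiple of $W(1,\ldots,1)$. Then there is $C_1$ such that

$$\frac{Q_i}{4Q_0}\le\theta_i^+\le\frac{4Q_i}{Q_0}\ \ (i\ge1)\quad\Longrightarrow\quad z^+:=W^{-1}(-\log\theta^+)\in T(z)+[1,C_1]^m. \tag{14}$$

Here $z_1^+\ge1-\log|\theta|$ and $-\kappa z_1^+\le z_i^+\le\kappa z_1^++C_1$. Therefore $|\theta^+|\le|\theta|/2$, and $z^+\in\Omega$ as soon as $-\log|\theta|\ge\bar s\ge C_1$. Taking $\theta_i^+=Q_i/Q_0$, and using the definition of $Q_i$, we find

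$$Q_i\le\tfrac12|\theta|Q_0\ \ (i\ge1),\qquad Q_i\ge|\theta|^{\mu+d}\ \ (i\ge0). \tag{15}$$

*Step 2: powers of linear forms.* Write $x=(r,\xi)\in R\times R^m$. The coefficient of $\theta^a$ in $(1+\alpha\cdot\theta)^q$ is a nonzero rational multiple of $\alpha^a$. The monomials $\alpha^a$ of degree at most $\mu+d$ are linearly independent on the grid $\{0,\ldots,\mu+d\}^m$. Hence there are rational vectors $b_\alpha\in R^{m+1}$, indexed by this grid, such that

$$G(x)=\sum_\alpha b_\alpha\varphi(r+\alpha\cdot\xi)\quad\text{satisfies}\quad G(1,\theta)=Q(\theta)+O(|\theta|^{\mu+d+1}).$$

Choose an integer $\bar s\ge C_1$ such that, with $\delta=2^{-\bar s}$, the remainder is at most $|\theta|^{\mu+d}/4$ on $[0,\delta]^m$. Let $\ell$ run through the $2m$ forms $\xi_i$ and $\delta r-\xi_i$, and let $\mathcal K$ be the cone where they are all nonnegative. By (15), for $\theta\in[0,\delta]^m$,

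$$\tfrac34Q_i(\theta)\le G_i(1,\theta)\le\tfrac54Q_i(\theta),\qquad \ell(G(1,\theta))\ge\tfrac12|\theta|^{\mu+d}. \tag{16}$$

Fix a rational interior point $x^\circ$ of $\mathcal K$, and put

$$H(x)=G(x)+\Lambda\Psi(x)x^\circ,\qquad \Psi(x)=\sum_\ell\varphi(-\ell(x)).$$

Both $\Psi$ and $\Psi'$ vanish on $\mathcal K$. We claim that, for a large integer $\Lambda$,

$$|H'(x)|\,|H(x)|\le C|x|^p\,\ell(H(x))\qquad\text{for all }x\text{ and }\ell. \tag{17}$$

Both sides are homogeneous of degree $p+q$. First take $x=(1,\theta)$ with $|\theta|<\delta'$, where $\delta'\le\delta$ is small. Let $u$ and $t$ be the norms of the positive and negative parts of $\theta$. We have $G=O(|\theta|^\mu)$ and $G'=O(|\theta|^{\mu-1})$. Applying (16) to the positive part of $\theta$ gives

$$\ell(G(x))\ge\tfrac12u^{\mu+d}-Ct(u^{\mu-1}+t^{\mu-1}).$$

By Young's inequality, $tu^{\mu-1}\le t^q+u^{(\mu-1)q/p}$, and $(\mu-1)q/p>\mu+d$. Thus, for small $\delta'$,

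$$\ell(G(x))\ge\tfrac14u^{\mu+d}-Ct^q.$$

Since $\Psi(x)\ge t^q$, for all large $\Lambda$ we get $\ell(H(x))\ge Y/4$, where $Y=u^{\mu+d}+t^q$. Using also $\mu q\ge\mu+d$, we have

$$|H(x)|\le C(u^\mu+t^q)\le CY^{1/q},\qquad |H'(x)|\le C(u^{\mu-1}+t^p)\le CY^{p/q}.$$

This proves (17) in the open cone $|\xi|<\delta'r$.

The rest of the unit sphere is compact. On it, $\ell(G)>0$ at the points of $\mathcal K$, by (16), and $\Psi>0$ at all other points. So $\ell(H)>0$ there for large $\Lambda$, and (17) follows.

*Step 3: the Newton step.* Consider the equation $x+H(x)/p=0$. By Euler's identity $H'(x)x=qH(x)$, its Newton step satisfies

$$x^+=H(x)-H'(x)x^+/p.$$

For small $x$ we have $|x^+|\le2|H(x)|\le|x|/2$, and (17) gives $|\ell(x^+)-\ell(H(x))|\le\ell(H(x))/4$. In particular $x^+\in\mathcal K$.

Every coordinate is a nonnegative combination of the forms $\ell$. Hence, for small $x=r(1,\theta)\in\mathcal K$, (16) yields

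$$\tfrac12r^qQ_i(\theta)\le x_i^+\le2r^qQ_i(\theta),\qquad i=0,\ldots,m. \tag{18}$$

If $\theta=0$, then $x^+=0$. Otherwise $x^+=r^+(1,\theta^+)$, and (14) applies with $z^+\in\Omega$.

So if a Newton sequence converges to $0$ without reaching it, the points $z^k=W^{-1}(-\log\theta^k)$ eventually lie in $\Omega$ and satisfy the first part of (13). Moreover $|\theta^k|=2^{-s_k}$ and $|\theta|^{\mu+d}\le Q_0\le C|\theta|^\mu$. By (18), the second part of (13) holds for $v_k=-\log r_k+O(1)$ once $r_k$ is small.

For (b), start at $x^0=r_0(1,2^{-Wz^0})$ with a fixed small $r_0>0$.

*Step 4: the form (1).* Write $H(x)=B_0\varphi(Vx)$, where the rows of $V$ are the forms $r+\alpha\cdot\xi$ and $-\ell$. The matrix $V$ is injective. Take the system

$$y+p^{-1}VB_0\varphi(y)=0,$$

multiplied by a common denominator. Its Newton step satisfies

$$y^+=VB_0\big(\varphi(y)-p^{-1}\operatorname{diag}(\varphi'(y))\,y^+\big).$$

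Thus $y^+$ is in the range of $V$, and near $0$ the relation $y=Vx$ implies $y^+=Vx^+$. Since $|Vx|\asymp r$ on $\mathcal K$, Step 3 gives (a) and (b).

For the second system, replace the rows $-\ell$ by $\ell$ and the corresponding columns of $B_0$ by zero. Then $Vx\ge0$ exactly when $x\in\mathcal K$. On $\mathcal K$ we have $G=H$ and $G'=H'$, so Step 3 describes the feasible sequences.

Finally, the conditions on $\bar s$ and $\Lambda$ are first order statements about the real field, because $p$ is rational. By Tarski's theorem, suitable integers can be found by search. The other choices are explicit. Lemma 1 is proved.

The map $T$ will simulate a counter program. Such simulations by piecewise affine maps are well known; see Blondel *et al.* (2001). The link between recurring computations and $\Sigma^1_1$ sets is also classical; see Harel (1986). Here we must control a growth rate, from every initial state and in the presence of errors.

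DEFINITION. A *machine* is a finite list of instructions, some of them *marked*. Instruction $j$ consists of an integer vector $\Delta_j$ and a *guard*, which is a finite set of inequalities $n_i\ge h$ or $n_i\le h$, with integer $h$, on an integer vector $n$. A *run* is an infinite sequence $j_0,j_1,\ldots$ such that, for some $n^0$, each vector $n^0+\Delta_{j_0}+\dots+\Delta_{j_{l-1}}$ satisfies the guard of $j_l$. Its *frequency* is the lower limit of the proportion of marked instructions among the first $l$.

A nondeterministic counter program is a machine in which one coordinate is the line number. A run may begin at any line, with any values of the counters.

**Lemma 2.** *Let $\lambda$ be admissible and $\lambda^J=4^{1-\omega}K^\omega$, where $J\ge1$ and $K>4$ are integers and $0<\omega<1$. From $\Pi,J,K$ one can compute a machine all of whose runs have frequency at least $\omega$. For each $\omega'>\omega$, it has a run of frequency less than $\omega'$ in which any $l$ consecutive instructions include at least $\omega l-C$ marked ones, with $C$ depending on the run.*

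*Proof.* We may assume that $\Pi(r,\cdot)$ passes to initial segments. The program has counters $a,b,r,\nu,t$ and auxiliary counters. Every value of $r$ codes a rational number, and every value of $\nu$ codes a finite sequence. It repeats the following round.

1. Clear $t$ and the auxiliary counters.
2. Guess a natural number and append it to $\nu$. Stop unless $a,b\ge1$, $r^{J(a+b)}\le K^a4^b$ and $\Pi(r,\nu)$ hold. Leave $a,b,r$ unchanged and the auxiliary counters clear.
3. Guess a value of $t$.
4. While $t>0$: decrease $t$; move $a$, one unit per instruction, to an auxiliary counter and back; do the same with $b$.

All instructions are marked except the two which move a unit of $b$. In a complete round, one pass through the loop in line 4 has $2b$ unmarked instructions and between $2a$ and $2a+C$ marked ones, with an absolute constant $C$.

Line 4 terminates from every state. A run which finishes only finitely many rounds therefore stays eventually in lines 1–3, and has frequency 1.

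In any other run, all rounds after the first are executed as written, and the values of $\nu$ build an infinite sequence. Hence $r>\lambda$, and the test in line 2 gives $a/(a+b)>\omega$. The passes have bounded length, so any $l$ consecutive instructions include at least $\omega l-C$ marked ones. In particular the frequency is at least $\omega$.

Given $\omega'$, choose $a,b$ with $a/(a+b)>\omega$ such that the marked proportion in one pass is below $\omega'$. Choose a rational $r>\lambda$ which passes the test, and guess an infinite sequence witnessing $r>\lambda$. If the successive values of $t$ grow fast enough, the frequency is less than $\omega'$. Lemma 2 is proved.

### Proof of Theorem 2

*Necessity.* The attraction theorem gives $O\ge q$ and $O_+\ge q$. It also shows that $x^*$ is computable. Fix a small rational box $U$, with $x^*$ in its interior, from which Newton's method converges to $x^*$. The order of a sequence is that of its tails. So $r>O$ if and only if there are $x^0\in U$ and a rational $r'\in(1,r)$ such that

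$$|x^k-x^*|>2^{-(r')^k}\quad\text{for infinitely many }k.$$

For $O_+$ we add that $x^k\ge0$ for all $k$. Each $x^k$ is computable from rational approximations of $x^0$. By Kleene's theorem, both orders are admissible.

*Sufficiency.* For $\lambda=\infty$ take $F(x)=x$. Otherwise choose integers $J,K$ with $4<q^J\le\lambda^J<K$, and take the machine of Lemma 2. Let its instructions be $1,\ldots,I$.

*Step 1: the map $T$.* We use the variables $z=(s,\gamma,u,X,E)$ and write $\varepsilon=\max(-E,0)$. The ratio $\gamma/s$ selects an instruction, and $X/u$ approximates the state of the machine. The variable $E$ is an alarm which forces $s$ to grow at the maximal rate after a violation.

Call $j\in\{1,\ldots,IJ\}$ *active* if $j\le I$, and *idle* otherwise. For active $j$, put $g_j=K$ if $j$ is marked and $g_j=4$ if not. For idle $j$, put $g_j=1$ and $\Delta_j=0$. Define linear maps of $(s,\gamma,u,X)$ by

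$$L_j=\begin{cases}\big(g_js,\ 8(IJ+1)g_j(\gamma-js),\ 2u,\ 2X+2u\Delta_j\big),& j\le I,\\ \big(s,\ 2(\gamma-js)+(j-I)s,\ u,\ X\big),& j>I,\end{cases}$$

and the regions

$$R_j=\{s>0,\ |\gamma-js|\le s/4,\ 0\le u\le2s,\ |X|\le2s,\ \varepsilon\le s/4\}.$$

On $R_j$ we have $4|\gamma-j's|-s\ge2s$ for $j'\ne j$. So, for a large integer $\Lambda'$, the componentwise maximum

$$\tilde T=\max_j\big(L_j-\Lambda'\max(0,\,4|\gamma-js|-s)\big)$$

equals $L_j$ on $R_j$.

Let $f_j$ be the maximum of

$$0,\qquad 8|\gamma-js|-s,\qquad |u|-s,\qquad |X|-s$$

and, for active $j$, of one term for each inequality in its guard. This term is $(4h-1)u-4X_i$ for $n_i\ge h$, and $4X_i-(4h+1)u$ for $n_i\le h$. The function $f=\min_jf_j$ measures the violation. Put

$$T_s=\min\big(Ks,\ \max(s,\ \tilde T_s,\ K(4\varepsilon-s))\big),\qquad T_E=-\min(T_s,\ 3K\varepsilon+f).$$

Let $T_\gamma,T_u,T_X$ be $\tilde T_\gamma,|\tilde T_u|,\tilde T_X$, truncated coordinatewise to $[-\kappa T_s,\kappa T_s]$. We take the integer $\kappa\ge IJ$ so large that $(T_s,T_\gamma,T_u,T_X)=L_j$ on each $R_j$.

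The map $T$ satisfies the hypotheses of Lemma 1. We show that the first system of that lemma has $O=\lambda$ and the second has $O_+=\lambda$. The argument is the same for both.

*Step 2: accumulation of errors.* Suppose that a sequence satisfies (13), that $u_0\ge1$, and that $z^k\in R_{j_k}$ for $k<l$. Suppose also that any $J$ consecutive symbols $j_k$ include an active one. Then $u_k\ge u_02^{k/J-1}$. For $\zeta_k=X_k/u_k$, the formulas for $L_j$ give

$$|\zeta_{k+1}|\le|\zeta_k+\Delta_{j_k}|+C_1,\qquad |\zeta_{k+1}-\zeta_k-\Delta_{j_k}|\le C_1\frac{1+|\zeta_k+\Delta_{j_k}|}{u_k}.$$

Hence $|\zeta_k|\le|\zeta_0|+Ck$ and, with $C$ independent of $l$,

$$\sum_{k<l}|\zeta_{k+1}-\zeta_k-\Delta_{j_k}|\le C\,\frac{1+|\zeta_0|}{u_0}. \tag{19}$$

*Step 3: the order is at least $\lambda$.* By Lemma 1(a), it suffices to prove $\liminf s_k^{1/k}\ge\lambda$ for every sequence satisfying (13). We have $s_{k+1}\ge s_k+1$ and $u_{k+1}\ge1$. After dropping some terms, we may assume that $s_k\ge4C_1$ and $u_k\ge1$ for all $k$. Then

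$$s_{k+1}\le\tfrac32Ks_k,\qquad \varepsilon_{k+1}\ge\min\big(\tfrac12s_{k+1},\ 3K\varepsilon_k+f(z^k)-C_1\big).$$

Suppose that $\varepsilon_k+f(z^k)\ge2C_1$ for some $k$. By induction, for all $l>k$,

$$\varepsilon_l\ge C_1,\qquad \frac{\varepsilon_{l+1}}{s_{l+1}}\ge\min\Big(\frac12,\ \frac43\,\frac{\varepsilon_l}{s_l}\Big).$$

Eventually $\varepsilon_l\ge s_l/2$, and so $s_{l+1}\ge Ks_l$. Since $K>\lambda$, this case is settled.

Otherwise $\varepsilon_k$ and $f(z^k)$ are bounded. Choose $j_k$ with $f_{j_k}(z^k)=f(z^k)$. As $s_k\to\infty$, we have $|\gamma_k/s_k-j_k|\le1/8+o(1)$, and $z^k\in R_{j_k}$ for large $k$. If $j_k$ is idle, then

$$|\gamma_{k+1}/s_{k+1}-(j_k-I)|\le1/4+o(1),$$

so $j_{k+1}=j_k-I$ for large $k$. Thus, eventually, any $J$ consecutive symbols include an active one.

By (19), applied to a tail, $\zeta_k-\sum_{l<k}\Delta_{j_l}$ converges. Let $n^0$ be a nearest integer vector to the limit, and put $n^k=n^0+\sum_{l<k}\Delta_{j_l}$. Then $|n^k-\zeta_k|\le1/2+o(1)$.

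Since $f(z^k)$ is bounded and $u_k\to\infty$, the vector $\zeta_k$ satisfies the guard of an active $j_k$ up to $1/4+o(1)$. The integer vector $n^k$ satisfies it up to $3/4+o(1)$, hence exactly for large $k$. So the active symbols eventually form a run, whose frequency is at least $\omega$. As $s_{k+1}\ge g_{j_k}s_k$, we obtain

$$\liminf s_k^{1/k}\ge(4^{1-\omega}K^\omega)^{1/J}=\lambda .$$

*Step 4: the order is at most $\lambda$.* Fix $\omega'>\omega$, and take the run given by Lemma 2, with initial state $n^0$. Before each instruction $j$ insert the idle symbols $j+(J-1)I,\ldots,j+I$. Denote the resulting sequence by $\{j_k\}$, and put $n^k=n^0+\sum_{l<k}\Delta_{j_l}$.

Apply Lemma 1(b) to $z^0=(s_0,\gamma_0,u_0,u_0n^0,0)$, where $u_0$ is large, $s_0$ is much larger, and $|\gamma_0/s_0-j_0|\le1/8$. Call $\gamma_0$ *$k$-good* if $|\gamma_l/s_l-j_l|\le1/8$ for all $l\le k$. We claim that then

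$$z^l\in R_{j_l},\qquad f(z^l)=\varepsilon_l=0\qquad(l\le k).$$

Assume this for the indices below $l$. Then $\varepsilon_l=0$, because $E_0=0$ and $T_E$ vanishes at the earlier points. With $N=\lfloor l/J\rfloor$, the formulas for $L_j$ and (19) give

$$s_l\ge s_04^N,\qquad 0<u_l\le(u_0+2JC_1)2^N,\qquad |\zeta_l-n^l|\le1/4.$$

Since $|n^l|=O(1+l)$, it follows that $u_l,|X_l|\le s_l$. The choices of $u_0$ and $s_0$ needed here do not depend on $l$ or $\gamma_0$. If $j_l$ is active, $n^l$ satisfies its guard, so the guard terms of $f_{j_l}$ are nonpositive. This proves the claim.

We now construct nested closed intervals $U_k$ of $k$-good values such that $\gamma_k/s_k$ maps $U_k$ onto $[j_k-\frac18,j_k+\frac18]$. The interval $U_0$ is given.

At points of $U_k$ where $\gamma_k/s_k=j_k\pm\frac18$, the ratio $\gamma_{k+1}/s_{k+1}$ is, up to $O(1/s_0)$, equal to $\pm(IJ+1)$ if $j_k$ is active, and to $j_{k+1}\pm\frac14$ if it is idle. This continuous function therefore takes values on both sides of $[j_{k+1}-\frac18,j_{k+1}+\frac18]$. It maps some closed subinterval $U_{k+1}$ onto that interval.

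Take $\gamma_0$ in all the $U_k$, and put $\chi_k=\prod_{l<k}g_{j_l}$. By the last property in Lemma 2,

$$\chi_k/\chi_l\ge c\lambda^{k-l}\ge cq^{k-l}\qquad(l\le k).$$

In particular $\sum1/\chi_k<\infty$, so $s_{k+1}\le g_{j_k}s_k+C_1$ implies $s_k\le C\chi_k$. Now (13) gives

$$v_k\le q^kv_0+C_2\sum_{l<k}q^{k-1-l}s_l\le C(k+1)\chi_k .$$

The accompanied Newton sequence thus has order at most

$$\liminf\chi_k^{1/k}\le(4^{1-\omega'}K^{\omega'})^{1/J}.$$

Letting $\omega'$ decrease to $\omega$ shows that the R-order is at most $\lambda$.

The machine, the map $T$ and the two systems were obtained effectively from $\Pi$ and a bound for $\lambda$. Theorem 2 is proved.

### Proof of the Corollary

Given a decidable tree $\mathcal T$, let $\Pi(r,\nu)$ mean that either $r>\lambda_0$, or $r>q$ and $\nu\in\mathcal T$. This property describes $\lambda=q$ if $\mathcal T$ has an infinite branch, and $\lambda=\lambda_0$ otherwise. Theorem 2 computes a system with this order, and Kleene's completeness theorem finishes the proof.
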